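# A short proof of duality for the nonlinear round-trip ℓ-center and covering problems on a tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolen proved strong duality theorems for the round-trip covering problem on a tree and, for continuous strictly increasing costs, for the round-trip ℓ-center problem on a tree. We derive both from one lemma, proved by cutting the tree at a depot and counting the ends of a job that lie beyond the cut. The proof needs no intersection properties of subtrees, no criterion for two jobs to share a depot, and no case analysis on the domains of the inverse cost functions. Kolen's time bounds follow as well, under his assumption of unit-time inversion for the center problem.

KEY WORDS & PHRASES: *location on trees, round trip, ℓ-center problem, min-max theorem, greedy algorithm*

## 1. INTRODUCTION

A carrier has $m\ge1$ jobs. For job $i$ a vehicle leaves a depot, collects a load at $p_i$, delivers it at $q_i$ and drives home. Longer trips cost more. The carrier may ask how few depots keep every trip within a prescribed length, or how to place $\ell\ge1$ depots so that the dearest trip is as cheap as possible. Jobs no two of which can share a depot give a lower bound for either question. On a tree these bounds are exact, and our aim is a short proof of this.

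Let $T$ be a tree with $n$ vertices and nonnegative edge lengths. We contract the edges of length zero. The $p_i$ and $q_i$ are vertices, while depots may also lie inside edges. Write $[x,y]$ for the path between two points and $d(x,y)$ for its length, and put

$$d_i=d(p_i,q_i),\qquad c_i(x)=d(p_i,x)+d(q_i,x),\qquad e_{ij}=d(p_i,q_j)+d(p_j,q_i).$$

The trip for job $i$ from depot $x$ has length $c_i(x)+d_i$. The triangle inequality gives

$$d_i\le c_i(x),\qquad e_{ij}\le c_i(x)+c_j(x)\qquad (x\in T). \tag{1}$$

Given numbers $r_i\ge d_i$, a point $x$ *covers* job $i$ if $c_i(x)\le r_i$. The *round-trip covering problem* asks for a smallest set of points that together cover all jobs. Given continuous strictly increasing functions $f_i$, the *round-trip ℓ-center problem* is to minimize

$$F(X)=\max_{1\le i\le m}\ \min_{x\in X} f_i(c_i(x))$$

over nonempty sets $X\subseteq T$ with $|X|\le\ell$. Extra points never increase $F$, so one may equally require $|X|=\ell$, unless $T$ is a single point.

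CHAN & FRANCIS [1] treated one depot with linear costs. For customers at single points, min-max theorems were given by MEIR & MOON [7], SHIER [8], CHANDRASEKARAN & TAMIR [2] and, with nonlinear costs, TANSEL, FRANCIS, LOWE & CHEN [9]. The round-trip theorems are due to KOLEN [6, Theorems 3.2 and 4.3]. Our references to and comparisons with his work concern the 1980 report.

Kolen proves the covering theorem twice. One proof analyses a leaf-deletion algorithm with ten update cases. The other uses the sets $T_i=\{x\mid c_i(x)\le r_i\}$ and three facts:

(a) each $T_i$ is a subtree;

(b) $T_i$ meets $T_j$ if and only if $e_{ij}\le r_i+r_j$ [6, Lemma 2.3];

(c) the fewest points meeting all members of a finite family of subtrees equals the largest number of disjoint members.

He obtains (c) from perfect graphs and the Helly property. It also has a well-known short proof: root the tree and repeatedly take a subtree whose top is deepest (compare GYÁRFÁS & LEHEL [5] and GAVRIL [4]). DÚCZ & GUJGICZER [3] give a related extremal argument for domination. The shortest earlier route we know combines this proof of (c) with (a), (b) and, for the center problem, a nonlinear version of (b) [6, Lemma 4.1].

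We keep the classical deepest-first order. We also keep Kolen's calculation at a depot whose constraint is tight [6, Lemma 2.2] and his reduction of the center problem to covering. There are two simplifications. First, when the depth is written as an explicit number, the greedy choice yields the dual inequality $e_{ij}>r_i+r_j$ directly, so one short lemma replaces (a), (b) and (c) together. Second, extending the costs to bijections of $\mathbb R$ removes the need for the nonlinear version of (b) and for all case distinctions in the center theorem.

Section 2 contains the lemma and the algorithm.

Sections 3 and 4 deduce the duality theorems for the covering and center problems.

Section 5 restates them in terms of distances between paths.

## 2. THE ROUND-TRIP COVERING PROBLEM

Let $r_i\ge d_i$ for all $i$. We say that distinct jobs $i$ and $j$ *conflict* if $e_{ij}>r_i+r_j$.

Fix a vertex $o$ and put

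$$h_i=\max\{0,\tfrac12(c_i(o)-r_i)\}.$$

The paths $[o,p_i]$ and $[o,q_i]$ share an initial segment of length $\frac12(c_i(o)-d_i)\ge h_i$. Let $x_i$ be the point of this segment at distance $h_i$ from $o$. Then

$$c_i(x_i)=c_i(o)-2h_i\le r_i,\quad\text{with equality if }x_i\ne o. \tag{2}$$

**Algorithm:**

*Step 0:* Let $J=\{1,\dots,m\}$ and $I=X=\emptyset$.

*Step 1:* Choose $i\in J$ with $h_i$ largest. Add $i$ to $I$ and $x_i$ to $X$. Remove from $J$ every job covered by $x_i$. Repeat until $J$ is empty.

**LEMMA 2.1.** *If $h_j\le h_i$ and $x_i$ does not cover $j$, then $i$ and $j$ conflict.*

PROOF. Let $B=\{u\in T\mid x_i\in[o,u]\}$ be the part of the tree at or beyond $x_i$. It contains $p_i$ and $q_i$. The path from any $u\in B$ to any $v\notin B$ passes through $x_i$, because $[o,u]\subseteq[o,v]\cup[v,u]$.

If $B$ contained both $p_j$ and $q_j$, we would have $c_j(x_i)=c_j(o)-2h_i\le c_j(o)-2h_j\le r_j$. If it contained one and not the other, we would have $c_j(x_i)=d_j\le r_j$. So it contains neither. Hence $x_i\neq o$, and both $[p_i,q_j]$ and $[p_j,q_i]$ pass through $x_i$. By (2),

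$$e_{ij}=c_i(x_i)+c_j(x_i)>r_i+r_j.\qquad\square$$

**THEOREM 2.2.** *The algorithm ends with a set $X$ covering all jobs and a set $I$ of pairwise conflicting jobs such that $|X|\le|I|$.*

PROOF. By (2) each iteration removes the chosen job, so the algorithm ends. Only covered jobs are removed, and $X=\{x_i\mid i\in I\}$. If $j$ is chosen after $i$, then $h_j\le h_i$ and $x_i$ does not cover $j$, so Lemma 2.1 applies. □

One traversal of $T$ gives the distances from a point to all vertices. Computing all $h_i$ therefore takes $O(m+n)$ time, and so does each iteration. If $p_i=p_j$, then $e_{ij}=d_i+d_j$ and the two jobs do not conflict. Thus there are at most $\min\{m,n\}$ iterations, and the total time is $O(mn)$, as in [6].

EXAMPLE. Let the edges $ov_1,\ v_1v_2,\ v_1v_3,\ ov_4$ have lengths $4,1,2,3$. Take the jobs $(v_2,v_3)$, $(v_3,v_4)$, $(o,v_4)$ with $r_1=5$, $r_2=9$, $r_3=8$. Then $h_1=3$ and $h_2=h_3=0$. The first depot lies on $ov_1$ at distance 3 from $o$ and covers jobs 1 and 2. The second depot is $o$. We obtain $I=\{1,3\}$, and indeed $e_{13}=14>13=r_1+r_3$.

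## 3. A STRONG DUALITY RESULT

The dual of the covering problem asks for a largest set of pairwise conflicting jobs.

**THEOREM 3.1** (Weak Duality). *If $X$ covers all jobs and the jobs of $I$ conflict pairwise, then $|I|\le|X|$.*

PROOF. By (1), no point covers two conflicting jobs. □

**THEOREM 3.2** (Strong Duality). *If $r_i\ge d_i$ for all $i$, then*

$$\min\{|X|\mid X\subseteq T\text{ covers all jobs}\}=\max\{|I|\mid e_{ij}>r_i+r_j\text{ for all distinct }i,j\in I\},$$

*and the algorithm solves both problems.*

PROOF. Combine Theorems 2.2 and 3.1. □

Statement (b) of the introduction is the case $m=2$.

## 4. THE ROUND-TRIP ℓ-CENTER PROBLEM

Put $\delta_i=\max_{x\in T}c_i(x)$. Only the values of $f_i$ on $[d_i,\delta_i]$ enter $F$. We may therefore redefine $f_i$ outside this interval, for instance with slope 1, so that it is a continuous increasing bijection of $\mathbb R$. The inverses $g_i=f_i^{-1}$ and the sums $g_i+g_j$ are then also such bijections. Following [6], define

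$$\alpha=\max_i f_i(d_i),\qquad L_{ij}=(g_i+g_j)\big(\max\{f_i(d_i),f_j(d_j)\}\big),$$

$$\beta_{ij}=(g_i+g_j)^{-1}\big(\max\{e_{ij},L_{ij}\}\big).$$

The value of the dual problem is

$$r^*=\max\Big\{\alpha,\ \max_{I\subseteq\{1,\dots,m\},\ |I|=\ell+1}\ \ \min_{i,j\in I,\ i\ne j}\beta_{ij}\Big\},$$

which is read as $\alpha$ if $m\le\ell$.

For $r\ge\alpha$, the covering problem *at level $r$* is the one with $r_i=g_i(r)\ge d_i$. A set $X$ covers all jobs at this level exactly when $F(X)\le r$. Since $L_{ij}\le(g_i+g_j)(r)$, we also have

$$\beta_{ij}>r\iff e_{ij}>g_i(r)+g_j(r)\iff i\text{ and }j\text{ conflict at level }r. \tag{3}$$

**THEOREM 4.1** (Weak Duality). *If $1\le|X|\le\ell$, then $F(X)\ge r^*$.*

PROOF. Let $r=F(X)$. By (1), $r\ge\alpha$. By Theorem 3.1, any $\ell+1$ jobs include two that do not conflict at level $r$, and for these $\beta_{ij}\le r$ by (3). □

**THEOREM 4.2** (Strong Duality). *For continuous strictly increasing $f_1,\dots,f_m$ and every $\ell\ge1$,*

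$$\min_{X\subseteq T,\ 1\le|X|\le\ell}F(X)=r^*.$$

PROOF. At level $r^*$, Theorem 2.2 and (3) give $X$ and $I$ with $F(X)\le r^*$, $|X|\le|I|$, and $\beta_{ij}>r^*$ for all distinct $i,j\in I$. By the definition of $r^*$, the set $I$ cannot contain $\ell+1$ jobs. So $|X|\le\ell$, and Theorem 4.1 shows that $X$ is optimal with value $r^*$. □

REMARK. Kolen does not extend the $f_i$. He assumes $\alpha<\min_i f_i(\delta_i)$ and inverts $g_i+g_j$ on the interval

$$\big[\max\{f_i(d_i),f_j(d_j)\},\ \min\{f_i(\delta_i),f_j(\delta_j)\}\big].$$

Our extension changes neither $g_i$ nor $g_j$ there. To see that his $\beta_{ij}$ equals ours, it suffices to check that, under his assumption, ours lies in this interval. The lower bound follows from the definition of $L_{ij}$. For $r=f_i(\delta_i)$, inequality (1) at $x=p_j$ gives $e_{ij}\le\delta_i+d_j\le g_i(r)+g_j(r)$. So $\beta_{ij}\le f_i(\delta_i)$ by (3), and likewise $\beta_{ij}\le f_j(\delta_j)$. Theorem 4.2 thus contains [6, Theorem 4.3].

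Kolen's search procedure now applies with the algorithm of Section 2 as its subroutine.

**Algorithm:**

*Step 1:* Sort the list consisting of $\alpha$ and all $\beta_{ij}\ge\alpha$.

*Step 2:* By binary search, find the least level in the list at which the covering algorithm uses at most $\ell$ points, and return those points.

The list contains $r^*$, so the output is optimal by Theorems 3.2 and 4.2. Suppose that $m\ge2$ and that $f_i$, $g_i$ and $(g_i+g_j)^{-1}$ can be evaluated in unit time. Step 1 then takes $O(mn+m^2\log m)$ time and Step 2 takes $O(mn\log m)$ time. The total is $O(m\max\{m,n\}\log m)$, as in [6].

## 5. INTERPRETATION OF THE DUALITY RESULTS

As in [6, Section 5], take $f_i(t)=\frac12(t-d_i)$, so that $f_i(c_i(x))$ is the distance from $x$ to the path $[p_i,q_i]$. Then

$$\alpha=0,\qquad g_i(r)=2r+d_i,\qquad \beta_{ij}=\tfrac14\max\{0,\ e_{ij}-d_i-d_j\}.$$

Theorem 4.2, applied to jobs $i$ and $j$ alone with $\ell=1$, shows that $\beta_{ij}$ is half the distance between their paths. The two duality theorems therefore read as follows.

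(i) For $r\ge0$, the fewest points that together come within distance $r$ of all $m$ paths equals the largest number of these paths lying pairwise more than $2r$ apart.

(ii) For $m>\ell$, the least $r$ for which $\ell$ points suffice is half the largest $s$ such that some $\ell+1$ of the paths lie pairwise at least $s$ apart.

When $p_i=q_i$ for all $i$, these are the classical duality results for vertex demands on a tree (see [2]).
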